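# When Does Adaptive Spectral Normalization Settle Under Weight Decay?

Claude

*Autonomous unpublished manuscript*

## Abstract

With the exact polar factor and decoupled weight decay, Muon solves a norm-constrained problem. Its Frobenius-normalized Newton–Schulz implementation is not a gradient field. We show that this defect decides its worst-case long-run behavior.

Consider a real-analytic, scale-invariant update that pairs positively with its input, in dimension at least four. Run it with exact gradients, momentum, constant weight decay, and vanishing nonsummable steps. All runs on all strongly convex quadratics approach rest points if and only if the update is a gradient field. Otherwise the small-step flow has an attracting cycle on some strongly convex quadratic. In sufficiently high dimension, a suitable quadratic makes it simulate any prescribed smooth vector field on a trapping region, for all time and with arbitrarily small velocity error. Runs with small enough steps inherit this behavior on open sets of initializations.

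For Muon's original five-step quintic, the loss can be ordinary least squares with two outputs, and four features suffice for a cycle. On a nonquadratic smooth strongly convex loss, small-step runs oscillate from almost every initialization in a prescribed ball. For Taylor cubic and quintic iterations on matrices of size at least $3\times3$, this oscillation has an amplitude bounded below independently of depth. The losses depend on the filter and may be badly conditioned.

## 1 Introduction

In the small-step limit, an update rule $Q$ with decoupled weight decay $\lambda>0$ follows

$$\dot W=F(W):=-Q(\nabla f(W))-\lambda W. \tag{1}$$

If $Q(G)$ is the polar factor of $G$, this is a Frank–Wolfe flow for minimizing $f$ subject to $\|W\|_{\rm op}\le1/\lambda$ (Chen et al., 2025; Pethick et al., 2025). For $G=U\operatorname{diag}(s)V^\top$, implementations instead use

$$Q_h(G)=U\operatorname{diag}\big(h(s_i/\|G\|_F)\big)V^\top, \tag{2}$$

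where $h$ is an odd polynomial. The Taylor filters are iterates of $(3x-x^3)/2$ or $(15x-10x^3+3x^5)/8$. The Jordan filter $H$ is the fifth iterate of $3.4445x-4.7750x^3+2.0315x^5$ (Jordan et al., 2024).

Anonymous (2026) showed that, with at least three singular values, $Q_h$ has no potential unless $h$ is linear. That paper also determined when a scalar multiplier repairs the defect. It draws no conclusion about the iterates, and it gives a reason to expect none: deep Taylor fields are uniformly close to gradients of norms. This leaves the question that motivates such a classification:

> *Does convergence require a potential, or do only the existing proofs require one?*

With weight decay, convergence itself requires it. We work with analytic scale-invariant updates that pair positively with their input.

- In dimension at least four, a potential is necessary and sufficient for all runs on strongly convex losses to approach rest points. Its convexity is necessary and sufficient for a limit independent of initialization (Theorem 2).
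- Without a potential, quadratic losses produce attracting cycles and, in high dimension, approximate arbitrary dynamics (Theorem 3).
- For the Jordan filter, both already happen in linear regression (Theorem 7).
- On nonquadratic losses the failure can affect almost every initialization in a given ball. Its worst-case amplitude does not vanish with Taylor depth (Theorem 8).

Table 1: **Geometry and long-run behavior with weight decay.** Matrices have at least three rows and columns. The middle column is from Anonymous (2026), and the polar row is prior work.

| response | norm-derived ray | behavior on strongly convex losses |
|---|---|---|
| exact polar | yes | converges to a constrained minimizer |
| matched Jordan, below the endpoint level | yes | converges to a constrained minimizer |
| one Taylor cubic stage | yes | can cycle on a quadratic |
| every other Taylor filter | no | can cycle on a quadratic |
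| five-stage Jordan | no | can cycle on least squares |

## 2 The Iteration and the Meaning of Settling

Let $E$ be a Euclidean space of dimension $n$. A field $Q:E\setminus\{0\}\to E$ is *admissible* if it is real analytic, $Q(tG)=Q(G)$ for $t>0$, and $\langle G,Q(G)\rangle>0$. Set $Q(0)=0$. The field $Q_h$ is admissible whenever $h>0$ on $(0,1]$.

Write $J=DQ(G)$. Homogeneity gives

$$JG=0,\qquad D^2Q(G)[G,g]=-Jg. \tag{3}$$

The function $\mathcal N(G)=\langle G,Q(G)\rangle$ has gradient $Q+J^\top G$. Hence $Q$ is *conservative*, meaning a gradient field, exactly when $J^\top G\equiv0$. In that case $Q=\nabla\mathcal N$.

A *loss* is a smooth function whose Hessian lies between two positive multiples of the identity. Fix $\beta\in[0,1)$ and $\kappa\in[0,1]$. A *run* is a sequence

$$
\begin{aligned}
M_t&=\beta M_{t-1}+(1-\beta)\nabla f(W_t),\qquad M_{-1}=0,\\
W_{t+1}&=W_t-\eta_t\big[Q\big(\kappa M_t+(1-\kappa)\nabla f(W_t)\big)+\lambda W_t\big],
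\end{aligned}
$$

with $\eta_t>0$ and $\sum_t\eta_t=\infty$. This includes Polyak momentum ($\kappa=1$) and Muon's Nesterov momentum ($\kappa=\beta$). Rescaling weights and steps lets us take $\lambda=1$ in all proofs.

The *rest set* $Z_f$ consists of the minimizer of $f$ and the zeros of $F$. A run *settles* if $\operatorname{dist}(W_t,Z_f)\to0$. An *attracting cycle* is a nonconstant, hyperbolic, attracting periodic orbit.

A *trapping set* of a vector field is a nonempty compact set $T=\{g_1\le0,\dots,g_r\le0\}$, inside an open set where the field and the $g_i$ are smooth, such that each $g_i$ has negative derivative along the field on $T\cap\{g_i=0\}$. It is forward invariant and has nonempty interior.

Let $\Xi$ be a smooth field on $\mathbb R^N$ with trapping set $B$, for example the Lorenz field with an absorbing ellipsoid. We say that $F$ *$\delta$-simulates* $(\Xi,B)$ if there are a trapping set $T$ of $F$, a smooth map $\Pi$ with $\Pi(T)=B$, and $c>0$ such that

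$$\big|c^{-1}D\Pi\,F-\Xi\circ\Pi\big|<\delta\quad\text{on }T. \tag{4}$$

The readout $\Pi(W)$ of every trajectory in $T$ then follows $\Xi$ forever, with velocity error below $\delta$. This property survives changes of coordinates, constant changes of time scale, and uniformly small perturbations of $F$.

**Lemma 1 (From the flow to the iteration).** *Let $T$ be a trapping set of (1), and let $\delta>0$. If $\sup_t\eta_t$ is small enough, every run started in $T$ stays there and satisfies*

$$W_{t+1}=W_t+\eta_t\big(F(W_t)+e_t\big),\qquad |e_t|\le\delta. \tag{5}$$

*For $Q_h$, the same holds with any fixed additive stabilizer in the denominator, after multiplying $f$ by a large constant.*

*Proof.* If $\delta$ and the steps are small, a sequence satisfying (5) cannot leave a trapping set. Near $\{g_i=0\}$ each step decreases $g_i$, and elsewhere a step is too short to reach that face.

The argument of $Q$ equals $(1-\kappa\beta^{t+1})\widehat G_t$, where $\widehat G_t$ is a convex combination of past gradients and

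$$|\widehat G_t-\nabla f(W_t)|\le \operatorname{Lip}(\nabla f)\sum_{i=1}^t\beta^i|W_t-W_{t-i}|. \tag{6}$$

While the run remains in $T$, the right side is $O(\sup\eta_t)$ and $\nabla f$ is bounded away from zero. This proves (5) by induction.

Multiplying $f$ by a constant leaves $F$ unchanged and divides the effective stabilizer by that constant. □

Under (4), the readouts of such a run therefore form an Euler scheme for $\Xi$ with velocity error below $\delta$.

## 3 Related Work

**Convergence with and without geometry.** The constrained interpretation of weight decay assumes a convex potential or a linear minimization oracle (Chen et al., 2024, 2025; Pethick et al., 2025). Without weight decay, alignment and boundedness suffice (Shumaylov et al., 2026). In that setting, finite Newton–Schulz Muon converges on deterministic smooth strongly convex problems with suitable vanishing steps (Do et al., 2026, Corollary 4.7). Theorem 2 shows that such geometry-free guarantees cannot extend to constant weight decay.

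**Earlier counterexamples.** Known failures of Muon use nonsmooth losses (Parshakova et al., 2026), gradient noise (Do et al., 2026), or constant steps (Gonon et al., 2026; Jawanpuria et al., 2026). Our examples use none of these. Apte (2026) shows that weight decay can keep Muon away from the unconstrained minimizer, which is compatible with convergence to a constrained one. Here the iterates have no limit.

**Realizing prescribed dynamics.** Realization theorems are known for parabolic equations (Poláčik, 1991), delay equations (Choi & LeBlanc, 2006), and learning in games (Andrade et al., 2021). The rescaling in Lemma 4 is standard for nilpotent singularities (Arneodo et al., 1985; Barrientos et al., 2011). Lemma 5 is an auxiliary fact about the resulting scalar equations. We prove it to keep the paper self-contained and claim no priority for it. Our contribution is to produce these singularities from strongly convex losses and to derive the classification.

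**Classical ingredients.** The Lyapunov function below is the Frank–Wolfe dual objective (Bach, 2015), and the Sard argument follows Benaïm (1999). The support representation of homogeneous monotone fields is due to Kushnir & Krishnamoorthy (2024). We also use pole placement (Sontag, 1998), the Hopf and invariant manifold theorems (Kuznetsov, 2004; Shub, 1987), and Koenigs linearization (Milnor, 2006).

## 4 Classification: The Potential Is Not Optional

**Theorem 2 (Dynamical classification).** *Let $Q$ be admissible and $n\ge4$. The following are equivalent:*

1. *$Q$ is conservative.*
2. *On every loss, every run with $\eta_t\to0$ settles.*
3. *On every quadratic loss, every run with $\eta_t\to0$ settles.*
4. *For no quadratic loss does (1) have an attracting cycle.*

*Moreover, $Q$ is monotone if and only if, on each loss, all runs with $\eta_t\to0$ converge to one common point. That point minimizes $f$ over $-\mathcal K/\lambda$, where $\mathcal K$ is the convex hull of the range of $Q$.*

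*Proof.* Assume 1. Since $Q$ is bounded, weight decay keeps $W_t$ bounded, and the right side of (6) tends to zero. With $G=\nabla f(W)$, define the continuous function

$$\mathcal E(W)=\mathcal N(G)+\langle G,W\rangle-f(W).$$

Away from the minimizer of $f$, we have $\nabla\mathcal E=-\nabla^2f\,F$. Each point outside $Z_f$ therefore has a neighborhood in which every late step lowers $\mathcal E$ by at least a constant times $\eta_t$.

By Sard's theorem, $\mathcal E(Z_f)$ is null. If $\mathcal E(W_t)$ did not converge, it would cross some level outside $\mathcal E(Z_f)$ upward infinitely often. The crossings would accumulate at a point outside $Z_f$, contradicting local descent. So $\mathcal E(W_t)$ converges.

Suppose the run has a limit point outside $Z_f$. Since $\sum\eta_t=\infty$, it cannot remain in a small ball around that point. It therefore crosses a fixed annulus infinitely often and loses a fixed amount of $\mathcal E$ each time. This contradicts convergence of $\mathcal E(W_t)$ and proves 2.

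Clearly 2 implies 3. An attracting cycle has a trapping neighborhood disjoint from $Z_f$, so Lemma 1 shows that 3 implies 4. Theorem 3 below shows that 4 implies 1.

Now suppose $Q$ is monotone. Letting $t\downarrow0$ in $\langle Q(G)-Q(G'),G-tG'\rangle\ge0$ shows that $Q(G)$ maximizes $\langle G,\cdot\rangle$ on $\mathcal K$. Hence $\mathcal N$ is the support function of $\mathcal K$, and $Q=\nabla\mathcal N$. Every zero of $F$ satisfies the optimality condition for $f$ on $-\mathcal K$. Thus $Z_f$ has at most two points, and the run converges to one of them. Weight decay gives $\operatorname{dist}(W_t,-\mathcal K)\to0$, so the limit is feasible and is the constrained minimizer.

If $Q$ is not monotone, choose $G_1,G_2$ violating monotonicity and put $W_i=-Q(G_i)$. Then $\langle G_1-G_2,W_1-W_2\rangle>0$, so some quadratic loss has $\nabla f(W_i)=G_i$ for both $i$. It has two distinct constant runs. □

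## 5 Cycles and Arbitrary Dynamics on Quadratics

**Theorem 3 (Quadratic universality).** *Let $Q$ be admissible and not conservative.*

*(i) If $n\ge4$, then (1) has an attracting cycle on some quadratic loss.*

*(ii) For every $(\Xi,B)$ and $\delta>0$ there is an integer $k$, independent of $Q$, with the following property. If $n>k$, then (1) $\delta$-simulates $(\Xi,B)$ on some quadratic loss.*

The range of $Q$ is generically a hypersurface. For a conservative field, its normal at $Q(G)$ is $G$. Otherwise the normal is an independent direction, and one row of the loss Hessian acts through it as an unrestricted feedback law.

### 5.1 Nilpotent folds

Let $F_a$ be a smooth family of fields, indexed by $a$ near zero in $\mathbb R^k$, with $F_a(0)=0$ and $k\ge2$. Call it a *fold family of order $k$* if:

- the characteristic polynomial of $DF_a(0)$ is $s^k+\sum_{i<k}a_is^i$ times a polynomial whose roots have negative real part;
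- $DF_0(0)$ has a one-dimensional kernel, and its right and left null vectors $v,\psi$ have a nonzero *fold coefficient* $\langle\psi,D^2F_0(0)[v,v]\rangle$.

For a monic real polynomial $p$, we regard

$$p(d/dt)\,y=y^2 \tag{7}$$

as a first-order system in $y$ and its derivatives.

**Lemma 4 (Rescaling).** *If (7) $\delta$-simulates $(\Xi,B)$, so does some member of every fold family of order $\deg p$. Every fold family of order three has a member with an attracting cycle. The parameter and the invariant set can be taken arbitrarily close to zero.*

*Proof.* Choose linear coordinates $(y_0,\dots,y_{k-1},w)$, smooth in $a$, in which the linear part is

$$\dot y_i=y_{i+1}\ \ (i<k-1),\qquad \dot y_{k-1}=-\sum_i a_iy_i,\qquad \dot w=S_aw,$$

with $S_a$ stable. At $a=0$, the coefficient of $y_0^2$ in $\dot y_{k-1}$ is nonzero. Scale it to one.

Write $p=s^k+\sum p_is^i$, and put

$$a_i=\varepsilon^{k-i}p_i,\qquad y_i=\varepsilon^{k+i}Y_i,\qquad\tau=\varepsilon t.$$

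For bounded $Y$ and $|w|\le\varepsilon^{k+1}$, the equation for $dY/d\tau$ is (7) with error $O(\varepsilon)$. Also $\dot w=S_aw+O(\varepsilon^{2k})$. In a Lyapunov norm for $S_0$, the field therefore points inward on $|w|=\varepsilon^{k+1}$. The product of a trapping set of (7) with this ball proves the first claim.

For the second, take $p=(s^2-2\mu s+1)(s+1)$. At $\mu=0$, substitute

$$y=z+\bar z+\frac{2|z|^2}{p(0)}+2\operatorname{Re}\frac{z^2}{p(2i)}+\cdots,\qquad\dot z=iz+c_1z|z|^2+\cdots.$$

The coefficient of $z|z|^2$ in (7) gives

$$c_1=\frac{4/p(0)+2/p(2i)}{p'(i)}=-\frac9{10}-\frac{31}{30}i.$$

The Hopf bifurcation is supercritical, so (7) has an attracting cycle for small $\mu>0$. On the center manifold of $F_a$ we have $w=O(|y|^2)$, and the rescaled field converges to (7) in $C^1$. The cycle persists and also attracts in the remaining directions. □

**Lemma 5 (Scalar realization).** *For every $(\Xi,B)$ and $\delta>0$, some equation (7) of order at least two $\delta$-simulates $(\Xi,B)$.*

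Appendix A proves this lemma. It is used only for the simulation statements.

### 5.2 Convexity permits every feedback law

**Lemma 6 (Pole placement with a positive Hessian).** *Let $n\ge3$. Suppose $\ker J=\mathbb R\theta$ and $\ker J^\top=\mathbb R\nu$, with $\theta,\nu$ independent. Let $q$ be a nonzero quadratic form on $E/\mathbb R\theta$. There are $A_0\succ0$ and an affine map $\chi\mapsto l(\chi)\in E$, defined on monic polynomials of degree $n-1$, with the following properties. Put*

$$A=A_0+\nu l^\top+l\nu^\top+K\nu\nu^\top.$$

1. *$A\succ0$ for large $K$, locally uniformly in $\chi$.*
2. *$\mathcal L=-I-AJ$ is independent of $K$ and has characteristic polynomial $(s+1)\chi(s)$.*
3. *If $\chi(0)=0$, then $\mathcal L$ has a one-dimensional kernel. Its right and left null vectors satisfy $q(v)\ne0$ and $\langle\psi,\nu\rangle\ne0$.*

*Proof.* Choose $A_0$ so that neither of the following systems has a complex solution:

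$$\psi\ne0,\quad\psi^\top\theta=\psi^\top\nu=0,\quad J^\top A_0\psi=\mu\psi; \tag{8}$$

$$v\notin\mathbb C\theta,\quad q(v)=0,\quad v+A_0Jv\in\operatorname{span}(\theta,\nu). \tag{9}$$

A dimension count shows that this is possible. For $x\ne0$, the map $A_0\mapsto A_0x$ from complex symmetric matrices is onto. In (8), the pair $([\psi],\mu)$ has $n-2$ parameters and imposes $n-1$ independent linear conditions on $A_0$. In (9), the projective class of $v$ modulo $\theta$ has $n-3$ parameters and imposes $n-2$ conditions. The bad matrices thus lie in a proper algebraic subset, which cannot contain the positive definite cone.

The form $A$ agrees with $A_0$ on $\nu^\perp$, so a Schur complement proves 1.

Since $\nu^\top J=0$,

$$\mathcal L=-I-A_0J-\nu(J^\top l)^\top,\qquad\mathcal L\theta=-\theta.$$

The vector $J^\top l$ ranges over $\theta^\perp$, which is the dual of $E/\mathbb R\theta$. On this quotient we therefore have arbitrary state feedback with input vector $\nu$. Insolvability of (8) is the Hautus test for controllability. For a controllable single-input system, Ackermann's formula assigns any characteristic polynomial by a feedback affine in that polynomial. This proves 2.

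A left null vector is orthogonal to $\theta$. If it were also orthogonal to $\nu$, it would solve (8). Hence the left kernel is a line, and $\langle\psi,\nu\rangle\ne0$. A right null vector with $q(v)=0$ would solve (9). □

*Proof of Theorem 3.* We first find a point where Lemma 6 applies. Positive pairing makes $Q/|Q|$ homotopic to the identity on the unit sphere, hence onto. By Sard's theorem, $J$ has rank $n-1$ somewhere. By analyticity, the conditions $\operatorname{rank}J=n-1$ and $J^\top G\ne0$ hold together on a dense open set. There $\ker J^\top$ is spanned locally by a smooth unit vector $\nu(G)$ that is not parallel to $G$.

Suppose $\langle\nu,D^2Q\rangle$ vanished on an open set. Differentiating $J^\top\nu=0$ would give $J^\top D\nu=0$, so $\nu$ would be locally constant. Then $\langle\nu,Q\rangle$ would be constant, first locally and then globally. This contradicts $\langle\nu,Q(\nu)\rangle>0>\langle\nu,Q(-\nu)\rangle$.

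We may therefore fix a point $\theta$ in the dense open set at which

$$q(g)=\langle\nu,D^2Q(\theta)[g,g]\rangle$$

is nonzero. By (3), $q$ is a form on $E/\mathbb R\theta$.

Put $w=W+Q(\theta)$ and $f=\langle\theta,w\rangle+\frac12\langle w,Aw\rangle$. In the coordinate $g=Aw=\nabla f-\theta$, the flow is

$$\dot g=-g-A\,[Q(\theta+g)-Q(\theta)]. \tag{10}$$

Take $A$ from Lemma 6 with $\chi=(s^k+\sum a_is^i)(s+1)^{n-1-k}$. At $a=0$, the fold coefficient is

$$-\langle A\psi,D^2Q(\theta)[v,v]\rangle=\text{const}-K\langle\psi,\nu\rangle q(v).$$

It is nonzero for large $K$. Thus quadratic losses give fold families of every order $2\le k<n$. Lemmas 4 and 5 finish the proof. □

## 6 The Jordan Filter on Linear Regression

The Hessians in Theorem 3 couple matrix entries arbitrarily. Least squares is much more rigid. The Hessian of

$$f(W)=\tfrac12\|WX-Y\|_F^2,\qquad C=XX^\top\succ0, \tag{11}$$

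acts on every row by the same matrix $C$. For the Jordan filter, this rigidity does not prevent the same behavior.

**Theorem 7 (Least-squares universality).** *Let $h$ be an odd polynomial, positive on $(0,1]$, with $-h'(0)<h'(1)<0$. Let $W$ have $m_1\ge2$ rows and $m_2$ columns.*

*(i) If $m_2\ge4$, the flow of $Q_h$ has an attracting cycle on some loss (11).*

*(ii) If $m_2>k$, with $k$ as in Theorem 3, it $\delta$-simulates $(\Xi,B)$ on some loss (11).*

The Jordan filter satisfies the hypotheses. Its stage is positive on $(0,\infty)$ because $4.775^2<4(3.4445)(2.0315)$. The five stage derivatives along the orbit of $1$ are, to two decimals, $-0.72,-1.14,1.30,-1.26,0.76$. Hence $-2<H'(1)<0$, while $H'(0)=3.4445^5$.

*Proof.* We construct a fold family of any order $2\le k<m_2$. Every $C\succ0$ and every linear term arise from suitable $X,Y$. We may therefore use (10) with $Ag=gC$.

*Base point.* Let $E_{ij}$ be the matrix units. Take $\theta=x_1E_{11}+x_2E_{22}$, where $(x_1,x_2)=(\cos\phi,\sin\phi)$. Put

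$$D_i=h'(x_i),\qquad p_i=h(x_i)/x_i,\qquad(\sigma_1,\sigma_2)=(-x_2,x_1).$$

For small $\phi>0$ we have $D_1<0<D_2$ and $h(x_1)>h(x_2)$. We can also arrange

$$\frac d{d\phi}\log|D_2/D_1|\ne0. \tag{12}$$

Otherwise analyticity would give $h'(\sin\phi)=c\,h'(\cos\phi)$ for all $\phi$. Evaluating at $0$ and $\pi/2$ would force $|h'(0)|=|h'(1)|$.

The Jacobian $J$ is the projection onto $\theta^\perp$ followed by the derivative of the matrix function $h$. That derivative is symmetric. Its eigenvalues are $D_i$ on $E_{ii}$ for $i\le2$, and

$$\frac{h(x_1)\mp h(x_2)}{x_1\mp x_2}>0\quad\text{on }E_{12}\pm E_{21}.$$

On each remaining matrix unit, the eigenvalue is one of the positive numbers $p_1,p_2,h'(0)$.

*Covariance.* Assign each $j=1,\dots,k-1$ to a row $i=i(j)\in\{1,2\}$, to be specified below. Define a symmetric $C$ by

$$C_{11}=\frac K{\sigma_1^2|D_1|},\quad C_{22}=\frac{K+\alpha}{\sigma_2^2D_2},\quad C_{i,j+2}=b_j,\quad C_{j+2,j+2}=\frac j{p_i}.$$

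All other entries agree with the identity. This matrix is positive definite for large $K$.

Let $E_0$ be the span of $E_{11}$, $E_{22}$ and the $E_{i(j),j+2}$. Both $J$ and $A$ preserve $E_0$ and $E_0^\perp$. On $E_0^\perp$ both are positive definite, so $-I-AJ$ is stable there. It also has the eigenvalue $-1$ on $\theta$.

On $E_0/\mathbb R\theta$, use the coordinates $\xi=\sigma_1g_{11}+\sigma_2g_{22}$ and $g_j=g_{i(j),j+2}$. The linearization is

$$\dot\xi=-(1+\alpha)\xi-\sum_j\sigma_ip_ib_jg_j,\qquad \dot g_j=-(1+j)g_j-\sigma_iD_ib_j\xi. \tag{13}$$

It does not depend on $K$. Its characteristic polynomial $\chi$ satisfies

$$\frac{\chi(s)}{\prod_j(s+1+j)}=s+1+\alpha-\sum_j\frac{r_j}{s+1+j},\qquad r_j=\sigma_i^2p_iD_ib_j^2. \tag{14}$$

For any monic $\chi$ near $s^k$, partial fractions determine $\alpha$ and nonzero residues $r_j$ with fixed signs. Since $D_1D_2<0$, we can choose $i(j)$ so that $D_i$ has the sign of $r_j$. Solving for $b_j>0$ realizes every such $\chi$, smoothly.

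*Fold coefficient.* Let $\chi=s^k$. By (13), the right and left kernels are lines with nonzero $\xi$-components. The left null vector $\psi\in E_0\cap\theta^\perp$ is independent of $K$. Normalize it so that $\psi_{ii}=\sigma_i$. The right null vector has the form $v=v_0+t_K\theta$, where

$$(v_0)_{ii}=\sigma_i,\qquad(v_0)_{i(j),j+2}=-\frac{\sigma_iD_ib_j}{1+j}.$$

The zero eigenvalue has a nontrivial Jordan block, so $\langle A\psi,Jv\rangle=-\langle\psi,v\rangle=0$. By (3), the fold coefficient therefore equals $-\langle\psi C,D^2Q[v_0,v_0]\rangle$. This is affine in $K$, and

$$\frac{d(\psi C)}{dK}=\frac\nu{x_1x_2},\qquad\nu=\sum_{i=1}^2\frac{x_i}{D_i}E_{ii},\qquad J^\top\nu=0.$$

Because $J^\top\nu=0$, we may compute $\langle\nu,D^2Q[v_0,v_0]\rangle$ along any curve through $\theta$ with tangent $v_0$. Choose one in $E_0$ with rows $x_i(\phi+t)u_i(t)$, where $|u_i(t)|=1$. Its rows are orthogonal, so the rows of $Q$ are $h(x_i(\phi+t))u_i(t)$. Two differentiations give

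$$\langle\nu,D^2Q[v_0,v_0]\rangle=\sum_{i=1}^2\frac{x_i\sigma_i^2h''(x_i)}{D_i}-1-\sum_j\frac{r_j}{(1+j)^2}.$$

Differentiating (14) at $s=0$ shows that the last two terms cancel. The first term is $x_1x_2$ times the quantity in (12). Thus the fold coefficient is nonzero for large $K$, and Lemmas 4 and 5 apply. □

## 7 Almost Every Initialization, at Every Depth

The preceding invariant sets may have small basins. Their size might also vanish as the filter approaches the polar map. A nonquadratic loss removes both restrictions. Write

$$\operatorname{osc}(W)=\limsup_{s,t\to\infty}|W_s-W_t|.$$

**Theorem 8 (Global and depth-uniform oscillation).** *Let $Q$ be admissible and not conservative, with $n\ge3$. There is $c>0$ such that for every $R$ some loss has the following property. For almost every $W_0$ with $|W_0|\le R$, the flow and all runs with sufficiently small $\sup\eta_t$ satisfy*

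$$\operatorname{osc}(W)\ge c/\lambda.$$

*For the Taylor filters on a fixed shape with at least three rows and columns, $c$ can be chosen independently of depth. The loss may depend on depth, and the step bound may depend on the loss and on $W_0$.*

*Proof.* Take $\theta$ and $J$ as in the proof of Theorem 3. Apply Lemma 6 with $\chi=((s-2)^2+1)(s+2)^{n-3}$. Since $JA$ and $AJ$ have the same characteristic polynomial, $-JA$ has simple eigenvalues $3\pm i$ and $0$. All its other eigenvalues equal $-1$.

Split $w=W+Q(\theta)$ as $(\zeta,v)$, so that $-JA$ multiplies $\zeta\in\mathbb C$ by $3+i$. Give the complementary invariant subspace an inner product with $\langle v,-JAv\rangle\le0$. Define

$$f(W)=\langle\theta,w\rangle+\rho\sqrt{\rho^2+\langle w,Aw\rangle}+\frac\mu2\langle w,Aw\rangle. \tag{15}$$

Its Hessian lies between $\mu A$ and $(1+\mu)A$, and

$$\nabla f=\theta+\sigma Aw,\qquad\sigma=\frac\rho{\sqrt{\rho^2+\langle w,Aw\rangle}}+\mu.$$

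Enlarge $R$ beyond $\sup|Q|$. Choose $\rho$ small, independently of $R$, and then choose $\mu\le1$ small. The gradient now stays close to $\theta$ on the whole ball $|W|\le R$, which is a trapping set. On this ball,

$$\dot w=-w+\sigma(-JAw+e),\qquad |e_\zeta|+|e_v|\le\tfrac1{10}(|\zeta|+|v|),\qquad0<\sigma\le2.$$

At nonzero points of the cone $|v|\le|\zeta|$, it follows that

$$\frac d{dt}\log|\zeta|\ge-1+\frac{14}5\sigma,\qquad\frac d{dt}\arg\zeta\ge\frac45\sigma. \tag{16}$$

At nonzero points with $|v|\ge|\zeta|$,

$$\frac d{dt}\log|v|\le-1+\frac\sigma5\le-\frac35. \tag{17}$$

Choose $r_0$, independently of $R$, so that $\sigma\ge1/2$ whenever $|\zeta|+|v|\le2r_0$. Then

$$T=\{|v|\le|\zeta|,\ |\zeta|\ge r_0,\ |W|\le R\}$$

is a trapping set. By (16) and (17), every trajectory meeting the cone away from zero enters the interior of $T$. All other trajectories converge to $w=0$ by (17). The linearization there has an eigenvalue with positive real part, so the center-stable manifold theorem shows that these exceptional initializations form a null set.

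Inside $T$, the coordinate $\zeta$ winds around zero forever at distance at least $r_0$. This proves the claim for the flow.

Apply Lemma 1 to the ball. A run with small steps follows the flow over any fixed time interval, so it enters $T$ and remains there. Each later step increases $\arg\zeta$ by at least a constant times $\eta_t$. Since $\sum\eta_t=\infty$, we get $\operatorname{osc}(\zeta)\ge r_0$.

The argument needs only that $DQ$ is close to $J$ on a ball around $\theta$. The required closeness depends only on $J$ and $A$. The radius $r_0$ depends only on these and on the radius of that ball. Appendix B uses this uniformity to prove the statement about depth. □

## 8 Implications for Analysis and Design

**Corollary 9 (Polynomial Muon).** *Let $h$ be an odd polynomial, positive on $(0,1]$, and let $d=\min\{m_1,m_2\}$. Suppose either that $d\ge3$ and $h$ is nonlinear, or that $d\ge2$ and $h'(0)\ne h'(1)$. Fix any momentum parameters, additive stabilizer, and $\lambda>0$. Then some quadratic loss has an open set of initializations from which no run with sufficiently small steps converges. For the Jordan filter with $m_1\ge2$ and $m_2\ge4$, the loss can be least squares.*

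*Proof.* At a unit diagonal matrix $\theta$ with positive entries $x_i$, the vector $J^\top\theta$ is the projection of $\operatorname{diag}(x_ih'(x_i))$ onto $\theta^\perp$. Conservativity thus requires all $h'(x_i)$ to agree. For $d\ge3$ this forces $h$ to be linear (Anonymous, 2026, Corollary 3). For $d\ge2$, letting $x\to e_1$ forces $h'(0)=h'(1)$.

Apply Theorem 3 or Theorem 7, and then apply Lemma 1 to a trapping neighborhood of the cycle. There $|F|$ is bounded below, so (5) with small $\delta$ and $\sum\eta_t=\infty$ exclude convergence. □

**The unscaled test is the relevant one.** One cubic step has a norm-derived direction, yet it satisfies Corollary 9. A multiplier on $Q$ cannot be absorbed into the learning rate, because the learning rate also multiplies the decay term.

**The normalizer causes the cycles.** At a constant input scale, every polynomial filter has a potential. The function $\mathcal E$, built from that potential, excludes periodic orbits even for the Jordan filter.

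**Matched normalization restores convergence.** The matched Jordan fields of Anonymous (2026, Theorem 44 and Corollary 45) are gradients of norms. Below the endpoint level their normalizers are regular roots of a polynomial equation, so the fields are admissible. Theorem 2 gives convergence to a unique constrained minimizer.

## 9 Limitations

The results assume exact gradients and constant weight decay. They are worst-case statements and do not show that cycles occur in neural network training. We give no useful bounds on condition numbers, step sizes, or the dimension needed for simulation.

Simulation controls the velocity of a readout for all time. It does not assert that the readout stays near a single exact orbit. Theorem 8 bounds oscillation of the weights and does not give a depth-independent loss gap.

For conservative nonmonotone fields, we prove approach to the rest set, not convergence to a single point. Whether Taylor filters can cycle on least squares is left open.

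## 10 Conclusion

For admissible updates in dimension at least four, two geometric tests have exact dynamical meanings under weight decay. Conservativity is equivalent to settling on every strongly convex loss, and a convex potential is equivalent to a unique limit. Frobenius-normalized Newton–Schulz updates fail the first test, and the original Muon filter can cycle even on linear regression.

## References

G. P. Andrade, R. Frongillo, and G. Piliouras. Learning in matrix games can be arbitrarily complex. *COLT*, 2021.

Anonymous. When does adaptive spectral normalization define a fixed convex geometry? Submission to ICLR 2027, 2026.

A. Apte. Scale weight decay and train better. arXiv:2607.23777, 2026.

A. Arneodo, P. Coullet, E. Spiegel, and C. Tresser. Asymptotic chaos. *Physica D*, 14, 1985.

F. Bach. Duality between subgradient and conditional gradient methods. *SIAM J. Optim.*, 25, 2015.

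P. G. Barrientos, S. Ibáñez, and J. A. Rodríguez. Heteroclinic cycles arising in generic unfoldings of nilpotent singularities. *J. Dynam. Differential Equations*, 23, 2011.

M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

L. Chen, B. Liu, K. Liang, and Q. Liu. Lion secretly solves constrained optimization: As Lyapunov predicts. *ICLR*, 2024.

L. Chen, J. Li, and Q. Liu. Muon optimizes under spectral norm constraints. arXiv:2506.15054, 2025.

Y. Choi and V. G. LeBlanc. Toroidal normal forms for bifurcations in retarded functional differential equations I. *J. Differential Equations*, 227, 2006.

T. Do, S. Dereich, and A. Jentzen. On MUON optimization: From non-convergence to an error analysis with Polar Express and the Newton–Schulz polynomial from implementations. arXiv:2608.04607, 2026.

A. Gonon, A.-A. Muşat, and N. Boumal. Insights on Muon from simple quadratics. arXiv:2602.11948, 2026.

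P. Jawanpuria, B. Garai, and B. Mishra. Constant step sizes for Muon-type spectral optimizers on strongly convex quadratics. arXiv:2610.27747, 2026.

K. Jordan et al. Muon: An optimizer for hidden layers in neural networks, 2024.

A. Kushnir and V. Krishnamoorthy. A simple characterization of supply correspondences. *Math. Oper. Res.*, 49, 2024.

Y. Kuznetsov. *Elements of Applied Bifurcation Theory*. Springer, 3rd edition, 2004.

J. Milnor. *Dynamics in One Complex Variable*. Princeton, 3rd edition, 2006.

T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos, and R. M. Gower. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980, 2026.

T. Pethick et al. Training deep learning models with norm-constrained LMOs. *ICML*, 2025.

P. Poláčik. Complicated dynamics in scalar semilinear parabolic equations in higher space dimension. *J. Differential Equations*, 89, 1991.

M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.

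Z. Shumaylov et al. Muon is not that special: Random or inverted spectra work just as well. arXiv:2605.11181, 2026.

E. Sontag. *Mathematical Control Theory*. Springer, 2nd edition, 1998.

G. B. Whitham. *Linear and Nonlinear Waves*. Wiley, 1974.

## A Complete proof of scalar realization

Translate $B$ into $(0,\infty)^N$. Let $\mathcal V_\ell$ be the space of polynomial fields of degree at most $\ell$ whose $j$th component is divisible by $x_j$. Approximating $\Xi_j/x_j$ by polynomials on $B$, we may assume $\Xi\in\mathcal V_\ell$ for some $\ell\ge2$.

We will encode $x_j$ in the squared amplitude of an oscillator. Weak damping of further oscillators will produce the drift $\Xi$.

### A.1 Normal form

Take $m>N$ positive, rationally independent frequencies $\omega_1,\dots,\omega_m$. Call the indices $j\le N$ *primary* and the others *auxiliary*. For small $b\in\mathbb R^m$, put

$$p_b(s)=\prod_a\big((s+b_a)^2+\omega_a^2\big).$$

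For $z\in\mathbb C^m$, write $\rho_a=|z_a|^2$. The monomial $z^\alpha\bar z^{\alpha'}$ has *index* $\gamma=\alpha-\alpha'$. Let $u_\gamma$ denote the part of a polynomial $u$ with index $\gamma$.

We seek a real-valued polynomial $u$ with $u(0)=0$ and $u_{e_a}=z_a$, and polynomials $\Lambda_a(\rho)$ with $\Lambda_a(0)=i\omega_a-b_a$. With $\partial$ denoting differentiation along $\dot z_a=\Lambda_a(\rho)z_a$, we require

$$p_b(\partial)u=u^2\quad\text{through degree }4\ell. \tag{18}$$

Each monomial of degree at least two carries one unknown. If its index is not $\pm e_a$, the unknown is its coefficient in $u$. For $z_a\rho^\alpha$, it is the coefficient of $\rho^\alpha$ in $\Lambda_a$. Conjugate monomials carry conjugate unknowns.

The equation for a monomial is linear in its own unknown and otherwise involves only the unknowns of its proper divisors. At $b=0$, the multiplier of its own unknown is $p_0(i\gamma\cdot\omega)$ or $p_0'(i\omega_a)$, respectively. Both are nonzero. Hence (18) has a unique solution through this degree, smooth in $b$.

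Put $\varphi(\Omega)=\prod_a(\omega_a^2-\Omega^2)$. For $b=0$ and purely imaginary $\Lambda$, equation (18) reads

$$\varphi(\Omega_\gamma)\,u_\gamma=(u^2)_\gamma,\qquad\Omega_\gamma(\rho)=\gamma\cdot\operatorname{Im}\Lambda(\rho). \tag{19}$$

This recursion has a real solution. By uniqueness, $\operatorname{Re}\Lambda=0$ at $b=0$.

The map $z\mapsto(u,\partial u,\dots,\partial^{2m-1}u)$ has a Vandermonde linear part. It is therefore a local chart for (7), uniformly in small $b$. In this chart,

$$\dot\rho_a=2\rho_a\operatorname{Re}\Lambda_a(\rho)+O(|z|^{4\ell+2}),\qquad\operatorname{Re}\Lambda_a=-b_a+O(|b||\rho|). \tag{20}$$

Set the auxiliary amplitudes to zero in $(2\rho_j\operatorname{Re}\Lambda_j)_{j\le N}$, truncate at degree $\ell$ in $\rho$, and differentiate at $b=0$. This defines a linear map $\mathcal T:\mathbb R^m\to\mathcal V_\ell$.

**Claim.** *The frequencies can be chosen so that $\mathcal T$ maps the cone $\{b:b_a>0\text{ for }a>N\}$ onto $\mathcal V_\ell$.*

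### A.2 The claim implies Lemma 5

Choose $b^*$ in the cone with $\mathcal Tb^*=0$. The field $\varepsilon^{2\ell+1}\Xi(\rho/\varepsilon^2)$ has coefficients $O(\varepsilon)$. It therefore equals $\mathcal Tb(\varepsilon)$ for some $b(\varepsilon)=b^*+O(\varepsilon)$. Set

$$b=\varepsilon^{2\ell}b(\varepsilon),\qquad x_j=\rho_j/\varepsilon^2,\qquad T=\{x\in B,\ \rho_a\le\varepsilon^{2\ell}\text{ for }a>N\}.$$

On $T$, the primary equations in (20) differ from $\mathcal Tb$ by four errors. They come from truncation, terms quadratic in $b$, auxiliary amplitudes, and the normal-form remainder. Each is $O(\varepsilon^{4\ell+2})$. Hence

$$\dot x=\varepsilon^{4\ell-1}\big(\Xi(x)+O(\varepsilon)\big).$$

On an auxiliary face $\rho_a=\varepsilon^{2\ell}$, we have $\dot\rho_a=-2\varepsilon^{4\ell}(b_a^*+O(\varepsilon))<0$. For small $\varepsilon$, the set $T$ is thus trapping, and the readout $\Pi=x$ satisfies (4).

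### A.3 A formula for the drift

The following identity is a wave-action balance in the sense of Whitham (1974). Set all auxiliary variables to zero. Let $\langle\cdot\rangle$ denote averaging over the phases of $z$. Let $\Theta_j$ be the derivative in the $j$th phase, which commutes with $\partial$.

Split $p_b=p_{\rm e}+p_{\rm o}$ into even and odd parts. Repeated integration by parts gives a bilinear differential expression $\mathcal B$ with

$$w\,p_{\rm e}(\partial)u-u\,p_{\rm e}(\partial)w=\partial\mathcal B(w,u).$$

Put $I_j(\rho)=\langle\mathcal B(\Theta_ju,u)\rangle$. Since $\langle u^2\Theta_ju\rangle=0$, equation (18) gives, to the required order,

$$\partial I_j=2\langle\Theta_ju\;p_{\rm e}(\partial)u\rangle=-2\langle\Theta_ju\;p_{\rm o}(\partial)u\rangle.$$

Write $\varphi_a(\Omega)=\varphi(\Omega)/(\omega_a^2-\Omega^2)$. Differentiating at $b=0$ yields, through degree $\ell$ in $\rho$,

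$$\sum_{i\le N}\frac{\partial I_j}{\partial\rho_i}(\mathcal Tb)_i=-4\sum_ab_a\mathcal D_{a,j},\qquad\mathcal D_{a,j}=\sum_{\gamma\in\mathbb Z^N}\gamma_j\Omega_\gamma\varphi_a(\Omega_\gamma)|u_\gamma|^2. \tag{21}$$

The polynomial $I_j$ is divisible by $\rho_j$, because $\Theta_ju$ vanishes when $z_j=0$. Its linear term at $b=0$ is $4\omega_j\varphi_j(\omega_j)\rho_j\ne0$. The operator applied to $\mathcal Tb$ in (21) is therefore an automorphism of $\mathcal V_\ell$, triangular with respect to degree.

It suffices to make the fields $\pm\mathcal D_j$ for $j\le N$, together with $\mathcal D_a$ for $a>N$, positively span $\mathcal V_\ell$. Strictly positive auxiliary coefficients then follow by first subtracting $\sum_{a>N}\mathcal D_a$ from the target.

### A.4 Choice of frequencies

Fix rationally independent primary frequencies. For $2\le r\le\ell$, let

$$\Gamma_r=\{\gamma\in\mathbb Z^N:|\gamma|_1=r,\ \gamma\cdot\omega>0\}.$$

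Beside each $\omega_j$, place one auxiliary frequency so close that none of these numbers $\gamma\cdot\omega$ lies between the two. For each $\gamma\in\Gamma_r$, add two auxiliary frequencies of *level* $r$:

$$\omega_{\gamma,\pm}^2=(\gamma\cdot\omega)^2\pm t_r.$$

For small $t=(t_2,\dots,t_\ell)$, the numbers $\varphi(0)$ and $\varphi'(\omega_j)$ stay away from zero, and

$$\varphi(\gamma\cdot\omega)=-c_\gamma(t)\,t_r^2\qquad(\gamma\in\Gamma_r), \tag{22}$$

with $c_\gamma$ continuous and positive.

The degree-$r$ part of $\mathcal D_a$ involves only the unknowns of proper divisors of monomials $\rho^\mu$ with $|\mu|_1=r$. Their indices satisfy $|\gamma|_1\le r$. Equality holds only for the lowest-degree monomial of index $\gamma$, which we call *primitive*. Thus (19) defines this part continuously whenever $t_2,\dots,t_r>0$, even if the later parameters vanish.

We choose $t_2,t_3,\dots$ successively. At stage $r$, we require that the $\pm\mathcal D_j$ and the fields of levels at most $r$, truncated at degree $r$, positively span $\mathcal V_r$. For $r=1$ this holds because the linear part of $\mathcal D_j$ is a nonzero multiple of $\rho_je_j$.

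Suppose it holds for $r-1$. Fix the earlier parameters, keep the later ones zero, and let $t_r\downarrow0$.

*Primitive coefficients.* The primitive coefficient of index $\gamma$ is $P_\gamma/\varphi(\gamma\cdot\omega)$. Here $P_\gamma$ is a nonempty sum of products of two primitive coefficients of lower degree. By (22) and induction, primitive coefficients of degree $i$ have sign $(-1)^{i-1}$. There is no cancellation, so $P_\gamma$ has a nonzero limit for $\gamma\in\Gamma_r$.

*Other coefficients.* Among the unknowns under consideration, call one *large* if its monomial is divisible by a primitive monomial of degree $r$. The others remain bounded.

A large unknown contributes degree at least $r$ in $z,\bar z$ to any product containing it. For a coefficient of $\Lambda_j$, it contributes at least $2r-2\ge r$. Products in the recursion have degree below $2r$, so they contain at most one large factor. Division by (22) at level $r$ occurs only for primitive monomials. Hence every large unknown is $O(t_r^{-2})$.

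*Leading terms.* Products in the degree-$r$ part of $\mathcal D_a$ have degree $2r$ in $z,\bar z$ and include two coefficients of $u$. They can contain two large factors only if those two coefficients are primitive of degree $r$. With $|\gamma|$ denoting coordinatewise absolute value, this part is therefore

$$2\sum_{\gamma\in\Gamma_r}\frac{(\gamma\cdot\omega)P_\gamma^2}{\varphi(\gamma\cdot\omega)\,\big(\omega_a^2-(\gamma\cdot\omega)^2\big)}\;\rho^{|\gamma|}\gamma+O(t_r^{-2}).$$

For the fields already chosen, this is $O(t_r^{-2})$. For $a=(\gamma,\pm)$, it is $\mp(\tilde c_\gamma+o(1))t_r^{-3}\rho^{|\gamma|}\gamma+O(t_r^{-2})$, where $\tilde c_\gamma>0$.

Multiply the degree-$r$ component of every field by $t_r^2$. Also multiply each level-$r$ field by $t_r$. Neither operation affects positive spanning.

Along a subsequence, the earlier fields now converge to fields whose lower-degree parts positively span $\mathcal V_{r-1}$. The new fields converge to $\mp\tilde c_\gamma\rho^{|\gamma|}\gamma$. For fixed $\mu$, the vectors with $|\gamma|=\mu$ span the coordinates in the support of $\mu$. Hence the new limits positively span the degree-$r$ part of $\mathcal V_r$, and the whole limiting family positively spans $\mathcal V_r$.

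Positive spanning is an open condition, so it holds for some small $t_r>0$. After the last stage, perturb the auxiliary frequencies slightly to make all frequencies rationally independent. This proves the claim and Lemma 5. □

## B The deep Taylor limit

Let $h_L$ be the $L$th iterate of either Taylor stage, and put $\varepsilon=1/h_L'(0)$. Koenigs' theorem at the repelling fixed point zero gives

$$h_L(\varepsilon x)\longrightarrow h_\infty(x)=x+O(x^3),$$

uniformly on a complex neighborhood of zero. Also $h_L(1)=1$, and $0\le h_L'\le1$ on a fixed left neighborhood of $1$.

Let $S$ multiply the $(1,1)$ entry of a matrix by $1/\varepsilon$. The change of variables $\widetilde W=SW$ turns the flow and the runs of $Q_{h_L}$ into those of $\widetilde Q_L(G)=SQ_{h_L}(SG)$. Write $G'$ for $G$ with its first row and column removed. We claim that

$$\widetilde Q_L(G)-\varepsilon^{-1}E_{11}\longrightarrow Q_\infty(G):=0\oplus h_\infty(G'/G_{11}) \tag{23}$$

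in $C^1$ on a neighborhood of $E_{11}$.

The matrix $\varepsilon SG/G_{11}$ equals $E_{11}+O(\varepsilon)$, so its top singular value is simple. Hence

$$\frac{SG}{\|SG\|_F}=U\,(x\oplus\varepsilon Y)\,V^\top,$$

where $U,V$ are orthogonal and all factors are smooth in $(\varepsilon,G)$. They satisfy

$$U,V=I+O(\varepsilon),\qquad Y=G'/G_{11}+O(\varepsilon),\qquad x=\sqrt{1-\varepsilon^2\|Y\|_F^2}.$$

Orthogonality gives $U_{11},V_{11}=1+O(\varepsilon^2)$. Now consider $U(h_L(x)\oplus h_L(\varepsilon Y))V^\top$. Its $(1,1)$ entry is $1+O(\varepsilon^2)$, its off-diagonal blocks are $O(\varepsilon)$, and its remaining block tends to $h_\infty(G'/G_{11})$. All these estimates hold in $C^1$, which proves (23).

Take $\theta=E_{11}+\tau E_{22}$ with $\tau>0$ small, and let $J=DQ_\infty(\theta)$. This operator preserves $E_0=\operatorname{span}(E_{11},E_{22},E_{33})$ and $E_0^\perp$. On $E_0$, its kernel is $\mathbb R\theta$ and the kernel of its transpose is $\mathbb RE_{11}$. On $E_0^\perp$ it is symmetric positive semidefinite.

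Choose $A$ on $E_0$ by Lemma 6 with $\chi=(s-2)^2+1$, and put $A=I$ on $E_0^\perp$. Then $-JA$ has a splitting $(\zeta,v)$ with the properties used in Section 7. By (23), that proof applies to $\widetilde Q_L$ for all large $L$, with one radius $r_0$. Thus $\operatorname{osc}(\zeta)\ge r_0$.

It remains to undo $S$. The coordinate $\zeta$ is a fixed linear function of $(w_{11},w_{22},w_{33})$, where $w=\widetilde W+\widetilde Q_L(\theta)$. By (23),

$$\dot w_{11}=-w_{11}+o(1)\qquad(L\to\infty),$$

uniformly along the trajectories. Hence $\limsup_t|w_{11}|=o(1)$. The same holds for runs with sufficiently small steps, by (5).

For large $L$, the pair $(w_{22},w_{33})$ must therefore oscillate by at least a fixed multiple of $r_0$. These entries are unchanged by $S$. The finitely many remaining depths are covered by the first part of Theorem 8, since $h_L'(0)\ne h_L'(1)$. Taking the smallest of the resulting constants completes the proof. □
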